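# Spurious Oscillations in Time Series with Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the eigenvalues of a linear stochastic differential equation that is fitted to data when some variables are latent. It is known that $r$ latent series add a matrix of rank at most $r$ to the fitted drift, and so create spurious edges. We show that they also create spurious, nearly undamped modes. There can be arbitrarily many of these, yet their damping rates sum to $O(r)$. For pervasive factors acting on $p$ heterogeneous series, their number is asymptotic to an explicit constant times $r\log p$. Their frequencies follow an explicit law that does not depend on the latent dynamics, and they make long-range forecasts worse than the forecast zero. The spectral laws also hold at finite horizon, both for maximum likelihood and for the sparse plus low-rank estimator.

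## 1 Introduction

A fitted drift matrix is commonly read in two ways. Its entries give a dependence graph, and its eigenvalues give time scales and rhythms. The second reading underlies the principal oscillation patterns of climate science [2] and some of the evidence for criticality in the brain [3]. The eigenvalues also govern long-range forecasts.

Jalali and Sanghavi [1] examined the first reading in the presence of latent series. They observed that the likelihood is maximized at $A+L$, where $A$ is the true interaction matrix and $L$ has low rank, and they proposed a convex program to separate the two. We examine the second reading: *what are the eigenvalues of $A+L$?*

Take $p$ stocks that do not interact. Each reverts to its mean at its own rate, and all respond to one hidden mean-reverting commodity price. Nothing in this system oscillates or is close to instability. Since $L$ has rank one, one might expect one spurious eigenvalue. We prove that order $\log p$ eigenvalues leave the spectrum of $A$ and line up along the imaginary axis, at typical distance $O(1/\log p)$. Recording more stocks makes the fitted model look more oscillatory and closer to critical.

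Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the results. Section 5 proves them from lemmas that are established in the appendices.

## 2 Related Work

**Sparse plus Low-Rank Dynamics:** The matrix $A+L$ and the estimator we study come from [1], which leaves the theory of forecasting open. Later work [4, 5] bounds the estimation error when the true transition or drift matrix is sparse plus low-rank. Our question concerns the spectrum of the low-rank correction that latent series actually produce.

**Partial Observation:** The closest work is by Qian, Zavatone-Veth, Ruben and Pehlevan [6]. They show that fitting a subsample of a large feedforward or low-rank network can produce spurious slow modes and line attractors. We count the slow modes, up to $O(r)$, for every system satisfying (A1) below. We also show that a *single* hidden variable produces unboundedly many, and we find their limit law. We know of no earlier results of either kind.

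**Spurious Cycles and Factors:** The matrix $A+L$ is a projection in the sense of Mori [7]. For a differentiable stationary signal, that projection is classically known to have imaginary spectrum. Here every coordinate carries Brownian noise, and only a vanishing fraction of the spectrum approaches the axis. Oscillatory artifacts of principal components [8, 9] concern the covariance matrix rather than the drift. It is also known that the numbers of static and dynamic factors can differ [10, 11].

**Analytic Tools:** We borrow four ideas:

- the geometric decay of solutions of low-rank Lyapunov equations [12, 13];
- the control of eigenvalue sums by perturbation determinants [14];
- the comparison of near-extremal polynomials in $L^2$ [15];
- the Jentzsch–Szegő method for the distribution of zeros [16].

## 3 Problem Setting and Main Idea

As in [1], the observed vector $x(t)\in\mathbb R^p$ and the latent vector $u(t)\in\mathbb R^r$, $r\ge1$, satisfy

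$$d\begin{bmatrix}x\\u\end{bmatrix}=\mathcal A\begin{bmatrix}x\\u\end{bmatrix}dt+dw,\qquad \mathcal A=\begin{bmatrix}A&B\\C&D\end{bmatrix},$$

where $w$ is a standard Brownian motion. Put $Q=\mathbb E\,xx^T$ and $R=\mathbb E\,ux^T$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. Singular values are $s_1\ge s_2\ge\cdots$, and a superscript $*$ denotes the conjugate transpose. Eigenvalues are counted with algebraic multiplicity.

**(A1) Stability:** The matrix $\mathcal A$ is stable, the process is stationary, and for some $\gamma,M>0$,

$$A+A^T\preceq-2\gamma I,\qquad \|A\|\le M,\qquad Q\succeq I/(2M).$$

The last condition is automatic if $C=0$, since then $Q\succeq Q_0:=\int_0^\infty e^{tA}e^{tA^T}dt\succeq I/(2M)$.

**Task:** The population maximum-likelihood drift minimizes $\mathbb E\|Ax+Bu-\Theta x\|^2$ over $\Theta$. It equals

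$$\bar A=A+L,\qquad L=B\beta_*,\qquad \beta_*=RQ^{-1}.$$

Call an eigenvalue $z$ *slow* if $\operatorname{Re}z>-\gamma/2$. The matrix $A$ has no slow eigenvalues. We want to describe those of $\bar A$.

### 3.1 Main Idea

The observed block of the Lyapunov equation for $\mathcal A$ reads

$$\bar AQ+Q\bar A^T=-I.\tag{1}$$

So $Q^{-1/2}\bar AQ^{1/2}$ has symmetric part $-Q^{-1}/2$, and it is nearly skew-symmetric on directions of large variance. One factor creates many such directions, because different observed series filter it differently.

To locate the frequencies, let $g(z)=(z-A)^{-1}B$ and $F_\beta=I-\beta g$. Then

$$\det(z-A-B\beta)=\det(z-A)\det F_\beta(z).\tag{2}$$

The function $F_\beta$ is also the filter from $u$ to the residual $u-\beta x$. Least squares therefore solves an extremal problem for analytic functions, and the slow eigenvalues are zeros of the determinant of its solution.

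### 3.2 Algorithm

Given $x$ on $[0,T]$, the estimator of [1] is a minimizer $(\widehat A,\widehat L)$ of

$$\frac1{2T}\int_0^T\|(A'+L')x\|^2dt-\frac1T\int_0^Tx^T(A'+L')^Tdx+\lambda_A\|A'\|_1+\lambda_L\|L'\|_*.\tag{3}$$

The fitted drift is $\widetilde A=\widehat A+\widehat L$. For $\lambda_A=\lambda_L=0$ it is the maximum-likelihood estimator.

### 3.3 High-dimensional setting

For the limit laws, $p\to\infty$ while $r,D,\gamma,M$ stay fixed.

**(A2) Pervasive Factors:** $C=0$, the eigenvalues of $D$ have real part at most $-\gamma$, and $(p/M)I\preceq B^TB\preceq MpI$.

**(A3) Heterogeneity:** There is a compact convex set $E\subset\{\operatorname{Re}z\le-\gamma\}$, symmetric about the real axis and not a single point, with two properties.

**(A3-1)** For each $\delta>0$, we have $\limsup_p\sup_{\operatorname{dist}(z,E)\ge\delta}\|(z-A)^{-1}\|<\infty$.

**(A3-2)** Let $b_j$ be the columns of $B$, and let $\|q\|_E=\max_E|q|$. For each fixed $J$, uniformly over polynomials of degree at most $J\log p$,

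$$\Big\|\sum_{j=1}^rq_j(A)b_j\Big\|\ge p^{1/2-o(1)}\max_j\|q_j\|_E.$$

Informally, the spectrum of $A$ fills out the boundary of $E$, and the factors excite all of it. Appendix F verifies (A3) for explicit systems and for Gaussian loadings.

For a unique $\varrho>1$, there is a conformal map

$$\phi:\{\operatorname{Re}z<0\}\setminus E\to\{1<|\xi|<\varrho\}$$

that takes the imaginary axis to the unit circle and has $\phi(\infty)=1$. By reflection it maps the complement of $E\cup(-E)$ in the sphere onto $\{1/\varrho<|\xi|<\varrho\}$. Define $a>0$, a number $n$, and a probability measure $\mu$ on the imaginary axis by

$$\phi(z)=1-\frac az+O(z^{-2}),\qquad n=\frac{\log p}{2\log\varrho},\qquad d\mu=\frac{|\phi'(i\omega)|}{2\pi}\,d\omega.$$

Note that $\varrho^n=\sqrt p$, and that $\varrho$, $a$ and $\mu$ depend only on $E$.

## 4 Main Results

The first theorem is non-asymptotic. It allows feedback and factors of any strength.

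**Theorem 1.** *Assume (A1), and let $N$ be the number of eigenvalues of $Q$ above $2/\gamma$. There is $K=K(\gamma,M)$ such that the slow eigenvalues of $\bar A$ satisfy*

$$\big|\#\{z\text{ slow}\}-N\big|\le Kr,\qquad \sum_{z\text{ slow}}|\operatorname{Re}z|\le Kr.$$

**Theorem 2.** *Assume (A1)–(A3). As $p\to\infty$, the following hold.*

**(a) Number and Damping:** *$\bar A$ has $(1+o(1))rn$ slow eigenvalues, and the absolute values of their real parts sum to $O(1)$.*

**(b) Frequency Law:** *Their empirical distribution converges weakly to $\mu$.*

**(c) Highest Frequencies:** *Fix an integer $m\ge0$. For large $p$, exactly $2mr$ eigenvalues have modulus above $an/((2m+1)\pi)$. For each $k=\pm1,\dots,\pm m$, exactly $r$ of them equal*

$$(1+o(1))\,\frac{i\,an}{2\pi k}.$$

**(d) Low-Rank Part:** *$\|L\|=p^{1/2-o(1)}$, and $\operatorname{Cov}(u(t)\mid x(t))=(I+o(1))/(an)$.*

**(e) Forecasts:** *There are $c,K>0$ such that, for large $p$ and all $t\ge0$,*

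$$\mathbb E\|x(t)-e^{t\bar A}x(0)\|^2\ge\big(1+ce^{-Kt/n}-Ke^{-\gamma t}\big)\,\mathbb E\|x(t)\|^2.$$

For estimates computed from data we need one more assumption.

**(A4) Horizon and Regularizers:** $T/(p\log p)\to\infty$ and $\lambda_L^2\log p\to0$. The value $\lambda_A\ge0$ is arbitrary.

**Theorem 3.** *Under (A1)–(A4), statements (a)–(c) hold in probability with $\widetilde A$ in place of $\bar A$.*

**Remark 1:** The limits in (a)–(c) do not involve $D$, so to leading order the fitted frequencies say nothing about the latent dynamics. By (e), there is a fixed $t_0$ such that the fitted forecast loses to the forecast zero by a constant factor throughout $t_0\le t\le\log p$.

**Remark 2:** In [1] the whole matrix satisfies $\mathcal A+\mathcal A^T\prec0$. With $C=0$ this forces $\|B\|^2<4\|A\|\|D\|$. It therefore excludes pervasive factors, including the illustrative example of [1] once $p\ge4r$. This is why (A1) imposes the condition on $A$ alone.

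**Remark 3:** The practical tuning of [1], $\lambda_L\asymp\sqrt{p\log p/T}$, satisfies (A4) when $T/(p\log^2p)\to\infty$. We make no claim about shorter horizons or a fixed sampling step.

**Illustrative Example:** Divide the observed series into $r$ equal groups. For $i$ in group $j$, let

$$dx_i=(-\tau_ix_i+u_j)\,dt+dw_i,\qquad du_j=-u_j\,dt+dw_{p+j}.$$

The example of [1] has all $\tau_i=1$, and there $L$ moves only $r$ eigenvalues. Suppose instead that the rates in each group are equally spaced over $[\alpha_1,\alpha_2]$, with $0<\alpha_1<\alpha_2$. Every true eigenvalue is still real.

Let $\mathsf K$ and $\mathsf K'$ be the complete elliptic integrals of the first kind for the modulus $\alpha_1/\alpha_2$ and its complement. Then $\bar A$ has

$$(1+o(1))\,\frac{\mathsf K'}{2\pi\mathsf K}\,r\log p$$

slow eigenvalues, and their limiting frequency density is

$$\frac{\alpha_2}{2\mathsf K'\sqrt{(\omega^2+\alpha_1^2)(\omega^2+\alpha_2^2)}}.$$

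The highest frequency is asymptotic to $\alpha_2\log p/(4\pi\mathsf K)$.

## 5 Proof of the Theorems

The constants $c,K>0$ do not depend on $p$ and may change from line to line. We use the following compactness theorem [17, Theorem 4.1.9].

**Fact.** Let $v_j$ be subharmonic on a connected open set and locally uniformly bounded above. Unless $v_j\to-\infty$ locally uniformly, a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $v$. Along that subsequence, $\limsup\max v_j\le\max v$ on each compact set.

**STEP 1: Total damping.** We state a deterministic lemma, in a form that also covers sample covariances.

**Lemma 1.** *Let $A$ and $Q$ be real matrices satisfying the inequalities in (A1), and let $L$ be real of rank at most $r$. Suppose*

$$(A+L)Q+Q(A+L)^T=-\Sigma+Q^{1/2}HQ^{1/2},$$

*where $0\preceq\Sigma\preceq2I$, $\operatorname{rank}H\le2$ and $\|H\|\le1$. Fix $\gamma_0\in(0,\gamma)$. Then the eigenvalues of $A+L$ with real part above $-\gamma_0$ satisfy both bounds of Theorem 1, with $K=K(\gamma_0,\gamma,M)$.*

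By (1), Theorem 1 is the case $\Sigma=I$, $H=0$, $\gamma_0=\gamma/2$. From now on assume (A1)–(A3).

**STEP 2: The extremal problem.** Let $S(\omega)=(i\omega-D)^{-1}(-i\omega-D^T)^{-1}$ be the spectral density of $u$. The process $x$ is the output of the filter $g$ applied to $u$, plus an independent process with covariance $Q_0$. Hence

$$Q=Q_0+\int gSg^*\frac{d\omega}{2\pi},\qquad \operatorname{Cov}(u-\beta x)=\int F_\beta SF_\beta^*\frac{d\omega}{2\pi}+\beta Q_0\beta^T,\tag{4}$$

where the filters are evaluated at $i\omega$. The trace $\mathcal R(\beta)$ of the second expression is minimized at $\beta_*$.

We regard functions of $z$ also as functions of $\xi=\phi(z)$. With $\xi=e^{i\theta}$, define

$$\|F\|_S^2=\int\operatorname{tr}(FSF^*)\frac{d\omega}{2\pi}=\int_{-\pi}^{\pi}\operatorname{tr}(F\sigma F^*)\frac{d\theta}{2\pi},\qquad \sigma(\theta)=\frac{S(\omega)}{|\phi'(i\omega)|}.$$

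The weight $\sigma$ is continuous and positive definite, and $\sigma(0)=I/a$. Thus $\|\cdot\|_S$ is equivalent to the $L^2$ norm on the circle.

Put $\psi_\nu=\lceil\nu\rceil^{-1}\sum_{0\le k<\nu}\xi^k$. By Fejér's theorem, for every continuous $h$,

$$\int h\,|\psi_\nu|^2\frac{d\theta}{2\pi}=\frac{h(0)+o(1)}{\nu}\qquad(\nu\to\infty).\tag{5}$$

**Lemma 2.** *$\mathcal R(\beta_*)\le(r+o(1))/(an)$.*

Call a sequence of $r\times r$ matrix functions $F$, indexed by $p$, *near-extremal* if:

- for each $\delta>0$ and large $p$, it is analytic and bounded by $K_\delta\sqrt p$ on $\{\operatorname{dist}(z,E)>\delta\}$;
- $F(\infty)=I$;
- $\|F\|_S^2\le(r+o(1))/(an)$.

Lemma 2 and (4) give $\|\beta_*\|^2=O(1/n)$, and so $F_{\beta_*}$ is near-extremal.

**STEP 3: Rigidity and zeros.** Write $F=\sum_{k\in\mathbb Z}F_k\xi^k$ and $\|F\|_{\ell^1}=\sum_k\|F_k\|_F$.

**Lemma 3.** *If $F$ is near-extremal, then $\|F-\psi_nI\|_S=o(n^{-1/2})$ and $\|F-\psi_nI\|_{\ell^1}=o(1)$.*

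**Lemma 4.** *Let $F$ be near-extremal and $f=\det F$. Then $f$ has $(1+o(1))rn$ zeros in $\{\operatorname{Re}z>-\gamma/2\}$, and its zeros obey (b) and (c). Moreover $\max_{|\xi|=t}|f|=t^{rn+o(n)}$ for each $t\in(1,\varrho)$.*

Parts (a)–(c) of Theorem 2 follow from Lemma 4, identity (2) and Theorem 1.

For (d), Lemma 3 and (5) show that the second integral in (4) equals $(I+o(1))/(an)$ at $\beta_*$. By Lemma 2, the remaining positive semidefinite term is then $o(1/n)$. This gives the conditional covariance.

Next, $\|L\|\le K\sqrt p$. On $|\xi|=t$ we have

$$|\det F_{\beta_*}|=|\det(I-(z-A)^{-1}L)|\le(1+K_t\|L\|)^r.$$

So $\|L\|\ge t^{n-o(n)}$ by Lemma 4. Letting $t\uparrow\varrho$ completes (d).

**STEP 4: Forecasts.** The next two lemmas, valid for large $p$, imply that the slow modes carry a fixed share of the variance.

**Lemma 5.** *Fix $\kappa>0$. Suppose the points $\phi(z_j)$ are $1/n$-separated and lie within $\kappa/n$ of the unit circle. Then $\sum_jg(z_j)g(z_j)^*\preceq K_\kappa nQ$. In particular, $\sup_\omega\|Q^{-1/2}g(i\omega)\|^2\le Kn$.*

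**Lemma 6.** *Fix $\kappa>0$. A disc of radius $\kappa/n$ centered on the imaginary axis contains at most $K_\kappa$ eigenvalues of $\bar A$.*

By (a) and (b), at least $rn/2$ eigenvalues have $|z|\le K$ and $|\operatorname{Re}z|\le K/n$. The map $\phi$ is bi-Lipschitz on that region. By Lemma 6 we can therefore select $cn$ of these eigenvalues $z_j$ whose images are $1/n$-separated.

If $\bar Ae=ze$, then $e=g(z)\beta_*e$. So each $z_j$ has an eigenvector $e_j=g(z_j)v_j$ with $\|v_j\|=1$, and (A2) gives $\|e_j\|^2\ge cp$. Lemma 5 gives $\sum_je_je_j^*\preceq KnQ$. For the forecast $y_t=e^{t\bar A}x(0)$, it follows that

$$\mathbb E\|y_t\|^2=\operatorname{tr}(e^{t\bar A}Qe^{t\bar A^T})\ge\frac1{Kn}\sum_je^{2t\operatorname{Re}z_j}\|e_j\|^2\ge cp\,e^{-Kt/n}.$$

The conditional mean of $x(t)$ given the full initial state is

$$m_t=e^{tA}x(0)+\int_0^te^{(t-s)A}Be^{sD}u(0)\,ds.$$

By (4), $\operatorname{tr}Q\asymp p$, and hence $\mathbb E\|m_t\|^2\le Kpe^{-\gamma t}$. Part (e) now follows from

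$$\begin{aligned}\mathbb E\|x(t)-y_t\|^2&=\operatorname{tr}Q+\mathbb E\|y_t\|^2-2\,\mathbb E\langle y_t,m_t\rangle\\&\ge\operatorname{tr}Q+\tfrac12\mathbb E\|y_t\|^2-2\,\mathbb E\|m_t\|^2.\end{aligned}$$

**STEP 5: Finite horizon.** Let $\mathcal Q$ be the covariance of $(x,u)$. Let $\mathcal Q_T,Q_T,R_T$ be the time averages corresponding to $\mathcal Q,Q,R$. Put $W_T=T^{-1}\int_0^Tdw_x\,x^T$, where $w_x$ is the observed block of $w$.

**Lemma 7.** *Under (A4), with probability tending to one,*

$$\|\mathcal Q^{-1/2}\mathcal Q_T\mathcal Q^{-1/2}-I\|\le K\sqrt{p\log p/T},\qquad \|W_TQ^{-1/2}\|\le K\sqrt{p/T},$$

*and $\|Q^{-1/2}x(t)\|^2\le2p$ for $t\in\{0,T\}$.*

We work on this event, where all the estimates below are deterministic. Optimality of (3) in $L'$ gives $\widetilde AQ_T=T^{-1}\int dx\,x^T-Z$ for some $Z$ with $\|Z\|\le\lambda_L$. Thus

$$\widetilde A=A+\Delta+B\widetilde\beta,\qquad \Delta=(W_T-Z)Q_T^{-1},\qquad \widetilde\beta=R_TQ_T^{-1}.$$

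By (A4), $\|\Delta Q^{1/2}\|=o(n^{-1/2})$. In particular $\|\Delta\|\to0$, so $A+\Delta$ satisfies (A3-1).

The matrix $\widetilde\beta$ minimizes $T^{-1}\int\|u-\beta x\|^2dt$, which equals $(1+o(1))\mathcal R(\beta)$ uniformly in $\beta$. Hence $\mathcal R(\widetilde\beta)\le(r+o(1))/(an)$ and $\|\widetilde\beta\|=O(n^{-1/2})$.

Let $\widetilde F=I-\widetilde\beta(z-A-\Delta)^{-1}B$. On the imaginary axis, the resolvent identity and Lemma 5 give

$$\|\widetilde F-F_{\widetilde\beta}\|\le K\|\widetilde\beta\|\,\|\Delta Q^{1/2}\|\,\|Q^{-1/2}g\|=o(n^{-1/2}).$$

So $\widetilde F$ is near-extremal. Lemma 4 and (2), applied to $A+\Delta$, give the count in (a), as well as (b) and (c).

Finally, Itô's formula gives

$$\widetilde AQ_T+Q_T\widetilde A^T=-(I+Z+Z^T)+\frac{x(T)x(T)^T-x(0)x(0)^T}{T}.$$

Lemma 1 applies to $A+\Delta$, $B\widetilde\beta$ and $Q_T$, with parameters $(\gamma/2,\,3\gamma/4,\,2M)$ and $\|H\|=O(p/T)$. This gives the damping bound and proves Theorem 3. ∎

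## Appendix A: Proof of Lemma 1

Constants here depend only on $\gamma_0,\gamma,M$.

*The large variances grow geometrically.* Let $Y=Q-\int_0^\infty e^{tA}\Sigma e^{tA^T}dt$. Then $\|Y-Q\|\le1/\gamma$, and $AY+YA^T$ has rank at most $k=2r+2$.

Put $V=(M+A)(M-A)^{-1}$. Since $\|(M+A)v\|^2-\|(M-A)v\|^2\le-4M\gamma\|v\|^2$, we have $\|V\|^2\le q:=1-\gamma/(2M)$. Also

$$Y-VYV^T=-2M(M-A)^{-1}(AY+YA^T)(M-A)^{-T}.$$

Therefore $s_{j+k}(Y)\le q\,s_j(Y)$. If $N\ge1$, then $s_N(Y)\ge1/\gamma$, and for $j\le N$,

$$s_j(Q)\ge\tfrac23s_j(Y)\ge\tfrac2{3\gamma}\,q^{-\lfloor(N-j)/k\rfloor}.$$

In an eigenbasis write $Q=Q_1\oplus Q_2$, where $Q_1$ holds the $N$ largest eigenvalues. Summing a geometric series gives $\|Q_1^{-1/2}\|_*=O(r)$. Both $Q_2$ and $Q_2^{-1}$ are bounded.

*The two blocks nearly decouple.* Call a matrix *small* if it is the sum of a matrix of rank $O(r)$ and a matrix of nuclear norm $O(r)$. By Weyl's inequalities, a small matrix of bounded spectral norm has nuclear norm $O(r)$.

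Let $X=Q^{-1/2}(A+L)Q^{1/2}$. Its symmetric part $G=(H-Q^{-1/2}\Sigma Q^{-1/2})/2$ is bounded, and the blocks $G_{11},G_{12},G_{21}$ are small. The blocks of $X$ are as follows.

- $X_{11}=\Omega+G_{11}$, with $\Omega$ skew-symmetric.
- $X_{12}$ differs from $Q_1^{-1/2}A_{12}Q_2^{1/2}$ by rank at most $r$, so it is small.
- $X_{21}=2G_{21}-X_{12}^T$ is small.
- $X_{22}$ differs from $A_2:=Q_2^{-1/2}A_{22}Q_2^{1/2}$ by rank at most $r$.

Thus $X-X_0$ is small, where $X_0=\Omega\oplus A_2$. Its symmetric part is also bounded, so

$$\operatorname{tr}X=\operatorname{tr}A_2+O(r).\tag{6}$$

*Comparison of spectra.* The set $\mathcal W=\{|z|\le M,\ \operatorname{Re}z\le-\gamma\}$ contains the numerical range of $A_{22}$. On the connected open set $U=\{\operatorname{Re}z<0\}\setminus\mathcal W$,

$$\|(z-X_0)^{-1}\|\le\max\{1/|\operatorname{Re}z|,\ K/\operatorname{dist}(z,\mathcal W)\}.$$

Both $X$ and $X_0$ have bounded symmetric parts. So there is a fixed negative $z_0\in U$ at which both resolvents have norm at most one. Their difference $P=(z_0-X)^{-1}-(z_0-X_0)^{-1}$ is small by the resolvent identity, and it is bounded. Hence $\|P\|_*=O(r)$. Define

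$$\begin{aligned}h(z)&=\frac{\det(z-X)\det(z_0-X_0)}{\det(z-X_0)\det(z_0-X)}\\&=\det\Big(I+(z-z_0)P\big[I-(z-z_0)(z-X_0)^{-1}\big]\Big).\end{aligned}$$

Since $|\det(I+Z)|\le e^{\|Z\|_*}$, the subharmonic functions $r^{-1}\log|h|$ are locally bounded above on $U$, uniformly over all admissible matrices. They vanish at $z_0$. By the Fact, they are uniformly bounded in $L^1$ on each compact subset of $U$.

Fix a smooth $\chi:\mathbb C\to[0,1]$ that equals one near $\mathcal W$ and has compact support in $\{\operatorname{Re}z<-\gamma_0\}$. For $\varphi=\chi$ and $\varphi=\chi\operatorname{Re}z$, the Laplacian $\nabla^2\varphi$ has compact support in $U$. Hence

$$\sum_{\operatorname{spec}X}\varphi-\sum_{\operatorname{spec}X_0}\varphi=\frac1{2\pi}\int\log|h|\,\nabla^2\varphi=O(r).$$

Now $\chi=0$ on the spectrum of $\Omega$, and $\chi=1$ on that of $A_2$. Using (6), the eigenvalues $z_j$ of $X$ satisfy

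$$\sum_j(1-\chi(z_j))=N+O(r),\qquad \sum_j(1-\chi(z_j))\operatorname{Re}z_j=O(r).$$

By Schur triangularization, the sum of the positive real parts is the trace of a compression of $G$. As $G\preceq H/2$, that sum is at most one. Hence $\sum_j(1-\chi(z_j))|\operatorname{Re}z_j|=O(r)$.

This gives the damping bound, because $\chi=0$ where $\operatorname{Re}z>-\gamma_0$. It also shows that the remaining eigenvalues contribute only $O(r)$ to $\sum_j(1-\chi(z_j))$, which gives the count. ∎

## Appendix B: Proof of Lemma 2

Fix $\epsilon\in(0,1)$ and let $\psi=\psi_{(1-\epsilon)n}$. Then $|\psi|\le p^{(1-\epsilon)/2}$ off $E\cup(-E)$. For $q$ analytic near $E$, put

$$\Lambda(q)=-\frac1{2\pi i}\oint_\Gamma\psi(\zeta)q(\zeta)\,d\zeta,$$

where $\Gamma$ is the positively oriented boundary of a small neighborhood of $E$. Since $E$ is convex, we may shrink $\Gamma$ to $E$ while keeping its length bounded. This gives $|\Lambda(q)|\le Kp^{(1-\epsilon)/2}\|q\|_E$. By symmetry, $\Lambda$ is real on real polynomials.

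Consider real polynomials of degree at most $J\log p$. By (A3-2), each functional $\sum_lq_l(A)b_l\mapsto\Lambda(q_j)$ is well defined and has norm at most $p^{-\epsilon/2+o(1)}$. Take the vectors representing these functionals as the rows of $\beta$. For all polynomials $q$ of that degree,

$$\beta q(A)B=\Lambda(q)I,\qquad \|\beta\|\le p^{-\epsilon/2+o(1)}.$$

By (A1), $\|A+s\|^2\le s^2-2s\gamma+M^2$ for $s>0$. So for a large fixed $s$ there is $\vartheta<1$ with $\|A+s\|\le\vartheta s$, and with $|\zeta+s|\le\vartheta s$ on $E$. For imaginary $z$, truncate the series

$$\frac1{z-\zeta}=\sum_{k\ge0}\frac{(\zeta+s)^k}{(z+s)^{k+1}}$$

at degree $J\log p$. For large fixed $J$ the error is $O(1/p)$, both on $E$ and at $\zeta=A$. Thus, uniformly on the axis,

$$F_\beta(z)=\Big(1+\frac1{2\pi i}\oint_\Gamma\frac{\psi(\zeta)}{z-\zeta}\,d\zeta\Big)I+O(p^{-1/2}).$$

By Cauchy's formula, the bracket differs from $\psi(z)$ by the same integral over a fixed curve around $-E$ in the right half-plane. On that curve $|\phi|$ is bounded below one, so $\psi=O(1/n)$. Hence $F_\beta=\psi I+O(1/n)$ on the axis.

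Now (4) and (5) give $\mathcal R(\beta)\le(r+o(1))/(a(1-\epsilon)n)$. Let $\epsilon\to0$. ∎

## Appendix C: Proof of Lemma 3

Fix $\epsilon\in(0,1)$ and put $\nu=(1+\epsilon)n$. Choose $t_1<\varrho$ with $t_1^{1+\epsilon}>\varrho$. Cauchy's estimate gives

$$\|F_k\|\le K\varrho^nt_1^{-k}.\tag{7}$$

The function $F(z)/(z+1)$ has norm $O(n^{-1/2})$ in the Hardy space $H^2$ of the right half-plane. So $F=O(n^{-1/2})$ on the curve $|\xi|=\varrho^{-1/2}$, and

$$\|F_k\|\le Kn^{-1/2}\varrho^{k/2}.\tag{8}$$

By (7) and (8), the coefficients outside $0\le k<\nu$ have total norm $o(1)$. Since $F=I$ at $\xi=1$, we get $\sum_{0\le k<\nu}F_k=I+o(1)$.

By (5), $\|(\sigma-I/a)\psi_\nu\|_{L^2}=o(n^{-1/2})$. Also $\|F\|_{L^2}=O(n^{-1/2})$. Hence

$$\langle F,\psi_\nu I\rangle_S=\frac1{a\lceil\nu\rceil}\sum_{0\le k<\nu}\operatorname{tr}F_k+o(1/n)=\frac{r+o(1)}{a\nu}.$$

The same asymptotic formula holds for $\|\psi_\nu I\|_S^2$. Expanding the square,

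$$\|F-\psi_\nu I\|_S^2\le\frac r{an}-\frac r{a\nu}+o(1/n)\le\frac{r\epsilon+o(1)}{an}.$$

Cauchy–Schwarz on the range $0\le k<\nu$ now gives $\|F-\psi_\nu I\|_{\ell^1}\le K\sqrt\epsilon+o(1)$, with $K$ independent of $\epsilon$. Finally, both $n\|\psi_\nu-\psi_n\|_{L^2}^2$ and $\|\psi_\nu-\psi_n\|_{\ell^1}$ are $O(\epsilon)+o(1)$. Let $\epsilon\to0$. ∎

## Appendix D: Proof of Lemma 4

*Growth.* By Lemma 3 and the maximum principle, $\|F\|\le1+o(1)$ on the closed right half-plane. For $1\le|\xi|\le t<\varrho$, split the Laurent series at $(1+\epsilon)n$. Bound the first part by the $\ell^1$ norm, and the second by (7) with $t_1>t$. This gives $\|F\|\le K_{t,\epsilon}|\xi|^{(1+\epsilon)n}$.

The $\ell^1$ norm is submultiplicative, so $\|f-\psi_n^r\|_{\ell^1}\to0$. The coefficients $f_k$ therefore have absolute sum at least $c_\epsilon>0$ on each of the ranges $k\le\epsilon rn$ and $k\ge(1-\epsilon)rn$. Sum the estimate $|f_k|\le t^{-k}\max_{|\xi|=t}|f|$ over the first range if $t<1$, and over the second if $t>1$. Together with the upper bounds, this shows that $v_p=(rn)^{-1}\log|f|$ satisfies

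$$\max_{|\xi|=t}v_p\to\log^+t\qquad(1/\varrho<t<\varrho,\ t\ne1).\tag{9}$$

*Bulk of the zeros.* By the Fact, every subsequence of $v_p$ has a further subsequence converging in $L^1_{\rm loc}$ to a subharmonic $v\le\log^+|\xi|$. By (9), equality holds at some point on each side of the unit circle. The maximum principle gives $v=\log^+|\xi|$ on both sides.

Taking Laplacians, the zero-counting measure divided by $rn$ converges vaguely on the annulus to $d\theta/2\pi$. In the variable $z$, this limit is $\mu$.

It remains to count the zeros near $-E$. On the right half-plane $|f|\le2$, while (9) gives a point of the fixed curve $|\xi|=\varrho^{-1/2}$ where $|f|\ge e^{-o(n)}$. Jensen's formula at that point leaves only $o(n)$ zeros in each compact subset of the open right half-plane. The boundary of $\{\operatorname{Re}z>-\gamma/2\}$ in the sphere avoids $E$ and has $\mu$-measure zero. The count and (b) follow.

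*Largest zeros.* By Lemma 3, (7) and (8), locally uniformly in $y\in\mathbb C$,

$$f\big|_{\xi=e^{y/n}}\to\Big(\frac{e^y-1}y\Big)^r.$$

The limit has zeros of order $r$ at $y=2\pi ik$, $k\ne0$, and no others. Since $z=-(1+o(1))an/y$, Hurwitz's theorem gives (c). ∎

## Appendix E: Proofs of Lemmas 5 and 6

*Lemma 5.* For a unit vector $v\in\mathbb C^p$, let $G=v^*Q^{-1/2}g$. By (4), $\|G\|_S\le1$. On the circles $|\xi|=\varrho^{\pm1/2}$ we have $\|G\|\le K\varrho^n$.

The mean of $\|G\|^2$ over $|\xi|=t$ equals $\sum_k\|G_k\|^2t^{2k}$, which is log-convex in $\log t$. It is therefore at most $K_\kappa$ when $|t-1|\le(\kappa+1)/n$. So the area integral of $\|G\|^2$ over this thin annulus is at most $K_\kappa/n$.

Apply the sub-mean-value inequality on the disjoint discs of radius $1/(2n)$ around the points $\phi(z_j)$. This gives $\sum_j\|G(z_j)\|^2\le K_\kappa n$, which is the claim. ∎

*Lemma 6.* Let the center be $i\omega_0$. Put $\zeta=i\omega_0+1/n$ and $P=Q^{-1/2}(\zeta-\bar A)^{-1}Q^{1/2}$. By (1), $\|P\|\le n$.

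Replacing $\bar A$ by $A$ changes $P$ by rank at most $r$. Then write $Q^{1/2}=QQ^{-1/2}$, insert (4), and use

$$(\zeta-A)^{-1}g(i\omega)=\frac{g(i\omega)-g(\zeta)}{\zeta-i\omega}.$$

The term containing $g(\zeta)$ has rank at most $r$. So, up to rank $2r$, the matrix $P$ equals

$$Q^{-1/2}(\zeta-A)^{-1}Q_0Q^{-1/2}+\int\frac{hh^*}{\zeta-i\omega}\frac{d\omega}{2\pi},\qquad h=Q^{-1/2}gS^{1/2}.$$

The first term is bounded. Since $\int hh^*d\omega/2\pi\preceq I$, Bessel's inequality and Lemma 5 bound the squared Frobenius norm of the second by

$$\int\frac{\|h\|_F^2}{|\zeta-i\omega|^2}\frac{d\omega}{2\pi}\le Kn^2.$$

Thus $s_{2r+j}(P)\le K+Kn/\sqrt j$.

If the disc contains $k$ eigenvalues of $\bar A$, then $P$ has $k$ eigenvalues of modulus at least $n/(\kappa+1)$. Weyl's majorization inequality gives

$$\frac{kn}{\kappa+1}\le\sum_{j\le k}s_j(P)\le2rn+Kk+2Kn\sqrt k.$$

For large $n$ this bounds $k$. ∎

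## Appendix F: Illustrative Example and Gaussian Loadings

*The example.* Here $A$ is diagonal, $B^TB=(p/r)I$ and $E=[-\alpha_2,-\alpha_1]$. Only (A3-2) needs checking. By Markov's polynomial inequality, a polynomial of degree $O(\log p)$ has modulus at least $\|q\|_E/2$ on a subinterval of length $c/\log^2p$. That subinterval contains $cp/\log^2p$ of the values $-\tau_i$ from each group. The groups have disjoint supports, so (A3-2) follows.

By the Schwarz–Christoffel formula,

$$\log\phi(z)=a\int_\infty^z\frac{d\zeta}{\sqrt{(\zeta^2-\alpha_1^2)(\zeta^2-\alpha_2^2)}}.$$

The integral maps the second quadrant onto a rectangle with sides $\mathsf K/\alpha_2$ and $\mathsf K'/\alpha_2$, and the imaginary half-axis corresponds to the second side. Hence $a=\pi\alpha_2/\mathsf K'$ and $\log\varrho=\pi\mathsf K/\mathsf K'$. The stated formulas follow.

*Gaussian loadings.* Suppose (A3-1) holds. Suppose also that every disc of radius $(\log p)^{-3}$ centered on $\partial E$ contains $p^{1-o(1)}$ eigenvalues of $A$ lying in $E$. If $B$ has independent standard Gaussian entries, then (A3-2) holds almost surely.

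To see this, let $q$ have degree $d\le J\log p$. Markov's inequality on segments in $E$ gives $\|q'\|_E\le Kd^2\|q\|_E$. By Schur's inequality,

$$p^{-1}\|q(A)\|_F^2\ge p^{-1}\sum_{\lambda\in\operatorname{spec}A}|q(\lambda)|^2\ge p^{-o(1)}\|q\|_E^2.$$

Cauchy's formula, (A3-1) and the Bernstein–Walsh inequality give $\|q(A)\|\le p^{o(1)}\|q\|_E$.

Take a basis $\pi_k$ of these polynomials that is orthonormal for $p^{-1}\|q(A)\|_F^2$. The two bounds give $\|\pi_k(A)\|\le p^{o(1)}$. The Gram matrix of the $O(\log p)$ vectors $p^{-1/2}\pi_k(A)b_j$ has mean $I$. By concentration of Gaussian quadratic forms, each entry deviates by more than $p^{-1/4}$ with probability at most $\exp(-p^{1/2-o(1)})$. By Borel–Cantelli, the Gram matrix is eventually at least $I/2$. This proves (A3-2).

For instance, let $A=-I+\rho P$, where $P$ is the cyclic shift and $0<\rho<1$. Then $E$ is a disc, and $\phi(z)=(z-b)/(z+b)$ with $b=\sqrt{1-\rho^2}$. So $\varrho=(1+b)/\rho$, and the spurious frequencies follow the Cauchy law of scale $b$.

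## Appendix G: Concentration Results

*Proof of Lemma 7.* By (A2), $\|e^{t\mathcal A}\|\le K\sqrt p\,e^{-\gamma t/2}$ and $\|\mathcal Q\|\le Kp$. Also $\|\mathcal Q^{-1}\|\le2\|\mathcal A\|\le K\sqrt p$.

For a unit vector $v$, the stationary Gaussian process $\eta=v^T\mathcal Q^{-1/2}\binom xu$ therefore has unit variance and correlation bounded in modulus by $\min(1,Kp^2e^{-\gamma|t|/2})$. Its covariance operator on $L^2[0,T]$ has trace $T$ and norm at most $K\log p$.

The inequality of [18] states that, for independent standard normals $\epsilon_j$ and weights $\kappa_j\ge0$,

$$\Big|\sum_j\kappa_j(\epsilon_j^2-1)\Big|\le2\Big(\tau\sum_j\kappa_j^2\Big)^{1/2}+2\tau\max_j\kappa_j$$

with probability at least $1-2e^{-\tau}$. Apply it to $\int_0^T\eta^2dt$ with $\tau=3(p+r)$. A union bound over a $1/4$-net of size $9^{p+r}$ gives the first claim.

For unit vectors $v,v'$, the variable $Tv^TW_TQ^{-1/2}v'$ is the terminal value of a continuous martingale. On the first event, its quadratic variation is at most $2T$. By the exponential martingale inequality, the probability that this event holds and the variable exceeds $5\sqrt{pT}$ in modulus is at most $2e^{-25p/4}$. A union bound over two nets of size $9^p$ gives the second claim.

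The last claim holds because $\|Q^{-1/2}x(t)\|^2$ has the $\chi^2_p$ distribution. ∎
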